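# “How Long Must We Wait?” – Order-Optimal Timers for Avoiding Feedback Implosion Under Any Known Delay Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to universal constants, how quickly a gateway can learn of an event when the nodes may send only $B\ge2$ messages in expectation, whichever of them are affected. Messages are lossless broadcasts, delays form an arbitrary known metric $d$, and randomness is shared. The optimal deadline is $\Theta(R+\Gamma^2/\ln B)$, where $R$ is the largest delay to the gateway and $\Gamma$ is Talagrand's $\gamma_2$ functional of $\sqrt d$. Correlated Gaussian timers attain this deadline, and the lower bound holds for all interactive protocols. The same deadline is optimal for estimating the number of affected nodes among $n$ within a factor $1\pm\varepsilon$, provided that $B\ge C(\varepsilon^{-2}+\ln n)$.

**Index Terms**—feedback implosion, timer suppression, group size estimation, generic chaining

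## I. INTRODUCTION

In multicast, sensor and satellite networks, one event can affect thousands of nodes, and their gateway cannot afford a report (RPRT) from each. The usual remedy is a random timer: an affected node waits, and stays silent if it learns that others have reported. The NATO! scheme of Cohen and Landau [1] uses such timers to estimate the number of affected nodes.

News of a report takes time to travel, and more timers expire while it does. A short timer window therefore causes implosion, and a long one delays the gateway. Cohen and Landau close their paper by asking how the window should depend on the urgency of the event and on the propagation time. The same question arises for every timer-based suppression protocol.

We answer it for every known delay metric, assuming lossless broadcasts and shared randomness. With a budget of $B\ge2$ expected messages, the optimal deadline for detecting an event is

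$$\Theta\Big(R+\frac{\Gamma^2}{\ln B}\Big).\tag{1}$$

Here $R$ is the largest delay to the gateway, and $\Gamma$ is the quantity that governs maxima of Gaussian processes, evaluated for the square root of the delays. Eq. 1 also holds for $(1\pm\varepsilon)$-estimation when $B\ge C(\varepsilon^{-2}+\ln n)$.

The optimal timers form a Gaussian process whose increment variances follow the delays. On a multicast tree this is Brownian motion along the links. With Euclidean delays in the plane, two expected RPRTs and time $O(R)$ suffice for any number of nodes, whereas i.i.d. continuous timers can need time $\Omega(R\ln n)$. The main work is to show that no protocol beats Eq. 1 on any metric.

Section II gives the model and earlier work. Section III presents the algorithms, and Section IV proves the lower bound. Section V evaluates Eq. 1 on several topologies, and Section VI concludes.

## II. APPLICATION SCENARIOS AND RELATED WORK

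### A. Application scenarios

A set $X$ of $n\ge2$ nodes and a gateway $o$ satisfy the following requirements.

**(R1)** A known metric $d$ on $X\cup\{o\}$ gives the delays. A message sent by $x$ at time $\tau$ reaches every $y$ at time $\tau+d(x,y)$, without loss or collision.

**(R2)** A set $S\subseteq X$ of $r$ nodes is affected. From time 0, each node knows only its own status.

**(R3)** All participants share a clock and a random string independent of $S$. Messages may have any content, and unaffected nodes may transmit. Each participant transmits finitely often in bounded time.

**(R4)** For every $S$, the nodes send at most $B$ messages in expectation, where $B\ge2$. Gateway messages are free.

**(R5)** The gateway answers by time $T$, and for every $S$ it is correct with probability at least $2/3$.

In *detection* the gateway decides whether $S$ is empty. In *estimation* it outputs $\hat r$ with $|\hat r-r|\le\varepsilon r$, where $0<\varepsilon<1$. Let $T_{\rm det}(B)$ and $T_{\rm est}(B,\varepsilon)$ be the infima of the achievable deadlines. Clearly $T_{\rm det}\le T_{\rm est}$.

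In the cellular and satellite scenarios of [1], a node $x$ at delay $D_x$ from the gateway hears of other nodes only through the gateway's STOP message. This is the star metric $d(x,y)=D_x+D_y$. Reliable multicast with multicast NACKs gives a tree metric. Sensors that overhear one another give a Euclidean metric.

Put $R=\max_x d(o,x)$ and

$$\Gamma=\gamma_2(X,\sqrt d)=\inf\ \max_{x\in X}\ \sum_{k\ge0}2^{k/2}\sqrt{\operatorname{diam}_d A_k(x)} .$$

The infimum is over successively finer partitions $\mathcal A_k$ of $X$ with $\mathcal A_0=\{X\}$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(x)$ is the cell containing $x$. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to universal factors.

### B. Related work

Floyd et al. [2] analyze suppression on chains and stars, and Raman et al. [3] study how their protocol scales. Nonnenmacher and Biersack [4] propose truncated exponential timers, and Nekovee et al. [5] optimize the common timer distribution. Helmy et al. [6] write the suppression inequalities for a general delay matrix and use them to generate test scenarios. Group size estimation is treated in [1], [7], [8]. We know of no earlier work that determines the optimal tradeoff for general delays.

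We borrow several ideas:

- The trees of Section IV come from Talagrand's theory [10].
- The middle term of Eq. 2 is the Wills functional [11], [12], whose metric behavior is studied in [13].
- The change of measure in Theorem 1 is of the kind used by Dieker and Yakir [14].
- The reporting nodes are the contact points of a Lipschitz minorant, an object studied for Lévy processes in [15].
- Algorithm 2 uses geometric sampling levels as in [7], [9].
- Propositions 6, 8 and 9 adapt, respectively, Russo's formula [16], the winner-gap argument [17], and the small-distance comparison of Alon and Yuster [18].

## III. THE TIMER AND ESTIMATION ALGORITHMS

Suppose that every $x\in S$ sends an RPRT at time $t(x)$ unless it has already heard one. Let $(G_x)_{x\in X}$ be a centered Gaussian vector, with $V_x=EG_x^2$ and $\rho(x,y)=E(G_x-G_y)^2$.

**Theorem 1:** Assume that $\rho\ge d$. Let $t(x)=b_x-2G_x/\theta$, where $\theta>0$ and the $b_x$ are arbitrary constants. For every nonempty $S$,

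$$E[\#\text{RPRTs}]\ \le\ E\max_{x\in S}e^{\theta G_x-\theta^2V_x/2}\ \le\ \exp\Big(\theta\,E\max_{x\in S}G_x\Big).\tag{2}$$

The first inequality is an equality if $\rho=d$ and the $b_x$ are equal.

**Proof:** Every $y\in S$ either sends or is suppressed by a sender. So for any $x$ there is a sender $z$ with $t(z)+d(z,x)\le t(y)+d(y,x)$. Ties have probability zero, so $x$ sends only on the event

$$\mathcal E_x=\{t(x)<t(y)+\rho(x,y)\ \text{ for all } y\in S\setminus\{x\}\}.$$

If $\rho=d$, this condition is also sufficient.

Let $Z$ minimize $t(y)+V_y$ over $S$. Tilt the probability measure by $e^{\theta G_x-\theta^2V_x/2}$. This shifts $G_y$ by
$$\theta\operatorname{Cov}(G_x,G_y)=\theta\,(V_x+V_y-\rho(x,y))/2.$$
The tilted law of $(t(y)+V_y)_y$ is therefore the original law of $(t(y)+\rho(x,y)-V_x)_y$. Hence

$$P(\mathcal E_x)=E\big[e^{\theta G_x-\theta^2V_x/2};\,Z=x\big].$$

Summing over $x\in S$ gives the first inequality. If the $b_x$ are equal, $Z$ maximizes the exponent, which gives the equality. The second inequality is Vitale's theorem [11], valid for every centered Gaussian vector. ∎

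**Proposition 1:** There is a centered Gaussian vector with $\rho\ge d$ and $w:=E\max_x|G_x|\le C\Gamma$.

**Proof:** Take partitions that attain $\Gamma$ within a factor 2. With independent standard normal variables $\zeta_{k,A}$, $A\in\mathcal A_{k+1}$, set

$$G_x=\sum_k\sqrt{\operatorname{diam}A_k(x)}\ \zeta_{k,A_{k+1}(x)} .$$

If $k$ is the last index at which $x$ and $y$ share a cell, then $\rho(x,y)\ge\operatorname{diam}A_k(x)\ge d(x,y)$. Also $|G_x|\le2\Gamma M$, where $M=\sup_{k,A}2^{-k/2}|\zeta_{k,A}|$. Finally, $P(M>u)\le2\sum_k(4e^{-u^2/2})^{2^k}$, so $EM\le C$. ∎

**Algorithm 1:** Detection with budget $B$.

- Put $\theta=\ln B/(2w)$. Use the shared string to draw $G$ conditioned on $\max_x|G_x|\le4w$.
- The gateway broadcasts START. On receiving it, each affected node $x$ sets a timer of length $2(4w-G_x)/\theta$.
- When its timer expires, a node sends an RPRT unless it has heard one.

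**Theorem 2:** Algorithm 1 meets the budget $B$ and detects without error by time $2R+32w^2/\ln B$. Hence $T_{\rm det}(B)\le C(R+\Gamma^2/\ln B)$.

**Proof:** The conditioning event has probability at least $3/4$. By Theorem 1, the expected number of RPRTs is at most $\frac43e^{\theta w}=\frac43\sqrt B\le B$. All timer lengths lie in $[0,32w^2/\ln B]$, and the first affected node to expire always sends. ∎

We turn to estimation. Fix an integer $q\ge1$, and put $K=\lceil\log_2n\rceil$ and $\beta=\lceil(K+1)^{1/(2q)}\rceil$.

**Algorithm 2:** Estimation with budget $B$.

- Each affected node independently draws a level $\ell_x\in\{0,\dots,K\}$ with $P(\ell_x\ge k)=2^{-k}$.
- The gateway finds $\ell^*=\max_{x\in S}\ell_x$ in $2q$ stages, one base-$\beta$ digit per stage. In each stage it announces the digits found so far. For each possible next digit, the affected nodes with that prefix run a separate instance of Algorithm 1 with budget $B^{1/4}$. These $\beta$ instances run in parallel, and the largest reported digit is kept. If nobody reports, the output is 0.
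- The gateway announces $p=\min(1,64\varepsilon^{-2}2^{-\ell^*})$. Each affected node replies independently with probability $p$. The output is the number of replies divided by $p$.

**Theorem 3:** There is a constant $C_q$ such that, for $B\ge C_q(\varepsilon^{-2}+(\ln n)^{1/q})$,

$$T_{\rm est}(B,\varepsilon)\le Cq\,(R+\Gamma^2/\ln B).$$

**Proof:** The time bound follows from Theorem 2. The case $r=0$ is trivial, so let $r\ge1$. A union bound gives $P(2^{\ell^*}\ge8r)\le1/8$. Otherwise $p=1$ or $\varepsilon^2pr\ge8$, and Chebyshev's inequality bounds the failure probability by $1/8$.

The digit stages cost at most $2q\beta B^{1/4}\le CqB^{3/4}$ expected messages. For $k<K$ put $y_k=r2^{-k}$, so that $P(\ell^*=k)\le e^{-y_k/2}$. Then

$$E[r2^{-\ell^*}]\le1+\sum_ky_ke^{-y_k/2}\le1+2\int_0^\infty e^{-y/2}dy=5 .$$

The last step thus costs at most $320\varepsilon^{-2}$ expected messages. For large $C_q$ each of the two costs is at most $B/2$. ∎

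**Implementation Notes:**

1) Theorem 1 allows arbitrary $b_x$. Algorithm 1 therefore meets its budget for any timer starting times independent of $G$, with no clock synchronization.

2) The proof of Theorem 1 only needs the true delays to form a metric that is at most $\rho$. A metric that overestimates the delays can safely be used in place of $d$.

## IV. DEADLINE ANALYSIS AND THE MATCHING LOWER BOUND

Fix any detection protocol with budget $B$ and deadline $T$. We first reduce it to a table of timers. We then run these timers on a random affected set that has structure at every scale of the network. At each scale, the earliest cluster either leads by a wide gap, which costs time, or by a narrow gap, which costs messages.

### A. From protocols to timers

Given $t:X\to[0,T]\cup\{\infty\}$, call $x$ *live* if $t(x)<\infty$. Call $x\in S$ *exposed* if it is live and $t(x)<t(y)+d(x,y)$ for all other $y\in S$. Let $N(t,S)$ be the number of exposed nodes.

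**Proposition 2:** We have $T\ge R$. Moreover, there is a random table $t$ such that each node is live with probability at least $1/3$, and $EN(t,S)\le2B$ for every $S$.

**Proof:** Fix the random string, and call the execution with no affected node the baseline. Feed an affected node $x$ the messages that $x$ receives in the baseline. Let $t(x)$ be the first time in $[0,T]$ at which its transmissions differ from the baseline, or $\infty$ if there is none.

For a set $S$, put $u(z)=\min_{y\in S}(t(y)+d(y,z))$. We claim that when $S$ is affected, each participant $z$ transmits as in the baseline at all times $\tau\le T$ with $\tau<u(z)$. Consider an earliest violation $(z,\tau)$. For every $z'\ne z$ we have $\tau-d(z',z)<u(z')$, so $z$ has received exactly its baseline messages. If $z\notin S$, it follows the baseline. If $z\in S$, it does so as well, because $\tau<t(z)$. This proves the claim.

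If $x$ is exposed, then $t(x)-d(z,x)<u(z)$ for every $z\ne x$. So $x$ receives its baseline messages through time $t(x)$, and then deviates. It therefore transmits in at least one of the two executions, which gives $EN(t,S)\le2B$.

Finally, take $S=\{x\}$. Unless $t(x)+d(x,o)\le T$, the gateway gives its baseline answer. By (R5), this inequality holds with probability at least $1/3$, which proves the remaining assertions. ∎

### B. A tree inside the network

A *cluster tree of order $k$* is a rooted tree whose leaves are distinct nodes. Each internal vertex $v$ has $n_v$ children and a scale $\Delta_v>0$, subject to three conditions:

- $n_v\ge2^{2^{k+j+1}}$ if $v$ has depth $j$.
- Leaves below different children of $v$ are at distance at least $3\Delta_v$.
- $\Delta_c\le\Delta_v/4$ for each internal child $c$ of $v$.

Put $L_v=\ln n_v$. The *size* of the tree is the minimum, over root-to-leaf paths, of $\sum_v\sqrt{\Delta_vL_v}$. A single leaf has size 0.

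**Proposition 3:** There is a cluster tree of order 0 whose size $\Gamma'$ satisfies $\Gamma\le C(\Gamma'+\sqrt R)$.

**Proof:** We use the following case of [10, Theorem 2.3.16]. Let $F_0\ge F_1\ge\cdots$ be nonnegative functions on subsets of a metric space $X$, increasing under inclusion. Suppose that for all $k\ge0$ and $a>0$,

$$F_k\Big(\bigcup_lU_l\Big)\ge\tfrac12a2^{k/2}+\min_lF_{k+1}(U_l)\tag{3}$$

whenever the $2^{2^{k+1}}$ nonempty sets $U_l$ lie in balls of radius $a/4$ whose centers are pairwise at least $a$ apart. Then $\gamma_2(X)\le C(F_0(X)+\operatorname{diam}X)$.

Apply this to $\sqrt d$, with $F_k(U)$ the supremum of the sizes of order-$k$ trees with leaves in $U$. In the metric $d$, the $U_l$ have diameter at most $a^2/8$ and mutual distance at least $7a^2/8$. Choose an order-$(k+1)$ tree in each. Their root scales are at most $a^2/24$. Joining them under a new root of scale $a^2/4$ gives an order-$k$ tree and adds $\frac a2\sqrt{2^{k+1}\ln2}\ge\frac12a2^{k/2}$ to every path. This proves Eq. 3. ∎

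### C. A hard random set

Fix this tree, and assume that it is not a single leaf. Define

$$\lambda=\frac{\ln B}{T},\qquad\delta_v=\sqrt{\lambda\Delta_vL_v},\qquad a_v=\frac{\Delta_v}{\delta_v}.$$

Then $\lambda L_va_v=\delta_v$. Also $\Delta_v\le2R/3\le T$, and hence $a_v\le2T$. Let $f_v$ be the probability density on $[0,\Delta_v]$ proportional to $e^{\xi/a_v}$. Its maximum is at most $(1+\delta_v)/\Delta_v$.

Independently of $t$, draw $s$ uniformly from $[1/4,1/2]$ and run the following branching process.

- Start with one *copy* of the root.
- For each child $c$ of $v$, every copy of $v$ independently spawns a Poisson number of copies of $c$, with mean $p_v=n_v^{-s}$.
- Each copy spawned by a copy of $v$ carries an independent *noise* with density $f_v$.

Let $S$ be the set of leaves that have a copy. Since $S$ is independent of $t$, we have $EN(t,S)\le2B$. The noises are used only in the analysis.

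The *score* of a copy of a leaf $x$ is $t(x)$ plus the noises on its path. Finite scores lie in $[0,3T]$. The *winner* is the leaf copy with the least finite score, if there is one. It is almost surely unique.

The *offer* of a non-root copy is the least score at or below it, omitting the noises of its strict ancestors. Given $t$ and $s$, the finite offers of the offspring of a copy of $v$ form a Poisson process with a finite, atomless intensity $H_v$. We write $H_v(\tau)$ for $H_v((-\infty,\tau])$.

Consider a copy of a live leaf $x$ with path $v_0,\dots,v_m=x$. We abbreviate the subscript $v_i$ to $i$, and levels range over $0\le i<m$. Let $\xi_i$ be the noise of the path's copy of $v_{i+1}$. Let $Y_i\le\infty$ be the least offer among the other offspring of the path's copy of $v_i$. Put

$$\tau_i=t(x)+\sum_{k\ge i}\xi_k,\qquad g_i=Y_i-\tau_i,\qquad\hat g_j=\min_{i\le j}g_i .$$

This copy wins exactly when all the gaps $g_i$ are positive.

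The Mecke equation [19, Theorem 4.1] states that a Poisson process $\eta$ of intensity $\mu$ satisfies $E\sum_{z\in\eta}\Phi(z,\eta\setminus z)=\int E\Phi(z,\eta)\,\mu(dz)$. Applying it once per generation gives, for fixed $t$ and $s$ and any $\Phi\ge0$,

$$E\sum_{\text{copies of }x}\Phi=\pi(x)\,E_x\Phi,\qquad\pi(x)=\prod_ip_i.\tag{4}$$

Under $P_x$, the noises $\xi_i$ and the side families at the different levels are all independent. The noise $\xi_i$ has density $f_i$, and the side family at level $i$ is distributed as the whole progeny of a copy of $v_i$. In particular, $P_x(Y_i>\tau)=e^{-H_i(\tau)}$. Eq. 4 holds for internal vertices too.

For a quantity $\Phi$ evaluated on the winner's path, write $\langle\Phi\rangle=E[\Phi;\ \text{a winner exists}]$, averaging also over $t$ and $s$. We shall bound $\langle\sigma\rangle$ from both sides, where $\sigma=\sum_j\delta_j$.

**Proposition 4:** $\langle\sigma\rangle\ge\sqrt\lambda\,\Gamma'/6$.

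**Proof:** Fix $t$ and $s$. Let $\mu_v$ be the probability that a uniform random descent from $v$ ends at a live leaf. We claim that a copy of $v$ has a live leaf copy at or below it with probability at least $\mu_v/2$. This is clear for leaves. For internal $v$, induction and $n_vp_v\ge2$ give probability at least $1-e^{-n_vp_v\mu_v/2}\ge\mu_v/2$.

Since $E\mu_{\rm root}\ge1/3$, a winner exists with probability at least $1/6$. On every path, $\sigma\ge\sqrt\lambda\,\Gamma'$. ∎

### D. Charging the levels

The next two propositions express the budget and the deadline in terms of the winner. Put $\Lambda=\ln(2B)+3$.

**Proposition 5:**

(a) $\big\langle\sum_iH_i((\tau_i-\Delta_i,\tau_i])\big\rangle\le\Lambda$.

(b) For each leaf and level, let $\varphi_i(\xi,g)$ be a function bounded away from 0 and $\infty$ such that $\int_{\xi<y}f_i(\xi)\varphi_i(\xi,y-\xi)\,d\xi\le1$ for all $y\le\infty$. Then $\big\langle\sum_i\ln\varphi_i(\xi_i,g_i)\big\rangle\le\Lambda$.

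**Proof:** Call a copy of a live leaf $x$ *clear* if, for every $i$, its side family at level $i$ has no copy of $v_{i+1}$ and satisfies $Y_i>t(x)-\Delta_i$. A clear copy is the only copy of $x$.

In that case $x$ is also exposed. Any other $y\in S$ has a copy in some side family $i$, below a child other than $v_{i+1}$. Hence $d(x,y)\ge3\Delta_i$ and $Y_i\le t(y)+2\Delta_i$, so $t(x)<t(y)+d(x,y)$.

Clearness is a Poisson void event at each level, and $\sum_ip_i\le\sum_{i\ge0}2^{-2^{i-1}}<2$. By Eq. 4, the quantity

$$U=\sum_{x\text{ live}}\pi(x)\exp\Big(-\sum_iH_i(t(x)-\Delta_i)\Big)$$

therefore satisfies $EU\le e^2\,EN(t,S)\le2e^2B$.

Let $\Phi$ be the sum in (a) or (b). Since $\Phi\le\ln(2e^2B)+e^\Phi/(2e^2B)$, it suffices to show that $\langle e^\Phi\rangle\le EU$.

For (a), given the path noises, the copy wins with probability $\exp(-\sum_iH_i(\tau_i))$. Multiplying by $e^\Phi$ leaves $\exp(-\sum_iH_i(\tau_i-\Delta_i))$. Now use $\tau_i\ge t(x)$ and Eq. 4.

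For (b), fix the side families. Winning is impossible unless $Y_i>t(x)$ for all $i$, an event of probability $\exp(-\sum_iH_i(t(x)))$. The gap $g_i$ equals $y-\xi_i$, where $y$ depends only on $\xi_{i+1},\dots,\xi_{m-1}$. Integrate $\prod_i\varphi_i\mathbf 1\{g_i>0\}$ over $\xi_0,\xi_1,\dots$ in this order. Each step contributes a factor of at most 1, and Eq. 4 finishes the proof. ∎

**Proposition 6:** $\big\langle\sum_j\delta_j\mathbf 1\{\hat g_j\ge a_j\}\big\rangle\le20\ln B$.

**Proof:** Fix $t$. Let $J(s)$ be the expectation of the winning score, taken to be $5T$ when there is no winner. We can pass from $s$ to $s+\eta$ by independently deleting each offspring of each copy of $v$, together with its descendants, with probability $1-e^{-\eta L_v}$. So $J$ is nondecreasing, with values in $[0,5T]$.

Deleting only the winner's copy of $v_{j+1}$ raises the least score by $\hat g_j$. If $\hat g_j\ge a_j$, the quantity averaged in $J$ rises by at least $a_j$, because $3T+a_j\le5T$. By Fatou's lemma, for almost every $s$,

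$$J'(s)\ge E\Big[\sum_jL_ja_j\mathbf 1\{\hat g_j\ge a_j\};\ \text{a winner exists}\ \Big|\ t,s\Big].$$

The average of $J'$ over $[1/4,1/2]$ is at most $20T$. Multiply by $\lambda$ and average over $t$. ∎

Call level $j$ *heavy* if $\delta_j\ge4$, and *light* otherwise.

**Proposition 7:** $\big\langle\sum_{j\text{ heavy}}\delta_j\big\rangle\le4\Lambda+40e\ln B$.

**Proof:** Lowering $\xi_j$ by $a_j$ divides its density by $e$, raises $g_0,\dots,g_j$ by $a_j$, and leaves the other gaps unchanged. Thus
$$P_x(\text{win},\,\xi_j\ge a_j)\le e\,P_x(\text{win},\,\hat g_j\ge a_j).$$
By Eq. 4 and Proposition 6,

$$\Big\langle\sum_j\delta_j\mathbf 1\{\xi_j\ge a_j\}\Big\rangle\le20e\ln B.\tag{5}$$

Take $\varphi_j=\frac12\exp(\frac12\delta_j\mathbf 1\{\xi<a_j\})$ at heavy levels and $\varphi_j=1$ at light ones. At a heavy level,
$$\int_0^{a_j}f_j=\frac{e-1}{e^{\delta_j}-1}\le e^{-\delta_j/2},$$
so Proposition 5(b) applies. At such a level we also have $\ln\varphi_j\ge\delta_j/4-\frac12\delta_j\mathbf 1\{\xi_j\ge a_j\}$. Combine this with Eq. 5. ∎

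There remain the light levels $j$ with $\hat g_j<a_j$. The competitor responsible for such a gap may branch off at an earlier level $i$, and one competitor may serve many levels. We treat very small gaps and moderate gaps separately. Define

$$h_i(g)=\sum_{j\ge i,\ j\text{ light}}\delta_j\mathbf 1\Big\{g<\frac{4^{i-j}\Delta_i}{64}\Big\},\qquad\kappa_i(g)=\min\Big\{86,\ \sum_{j\ge i}\delta_j\mathbf 1\{g<a_j\}\Big\}.$$

Call $i$ a *record* if $g_i=\hat g_i<\infty$.

**Proposition 8:** $\big\langle\sum_ih_i(g_i)\big\rangle\le8\Lambda+\langle\sigma\rangle/3$.

**Proof:** Let $\delta'_j=\delta_j$ at light levels, and $\delta'_j=0$ for all other $j$. The terms of $h_i$ with $j\le i+k$ sum to at most $4(k+1)$. Telescoping and using $e^{1/2}<2$, we get

$$e^{h_i(g)/8}-1\le\sum_{k\ge0}\frac{\delta'_{i+k}}8\,2^{k+1}\,\mathbf 1\{g<4^{-k}\Delta_i/64\}.$$

Integrate over $g>0$ and use $f_i\le(1+\delta_i)/\Delta_i$. For every $y$,

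$$\int_{\xi<y}f_i(\xi)e^{h_i(y-\xi)/8}d\xi\le1+z_i,\qquad z_i=\frac{1+\delta_i}{256}\sum_{k\ge0}2^{-k}\delta'_{i+k}.$$

So Proposition 5(b) applies to $\varphi_i=\exp(h_i(g)/8-z_i)$. The inner sum in $z_i$ is at most 8, and its total over $i$ is at most $2\sigma$. Hence $8\sum_iz_i\le80\sigma/256\le\sigma/3$. ∎

**Proposition 9:** $\big\langle\sum_{i\text{ record}}\kappa_i(g_i)\big\rangle\le C\Lambda$.

**Proof:** Fix $t$, $s$ and an internal vertex $v$ of depth $i$. Write $H=H_v$ and $\Delta=\Delta_v$, and define the nonincreasing function

$$Q(\tau)=e^{-H(\tau)}\,\pi(v)\,P_v\big(Y_k>\tau+\xi_k+\dots+\xi_{i-1}\text{ for all }k<i\big).$$

By the Mecke equation, the winner passes through $v$ with $\tau_i\in d\tau'$ with probability $Q(\tau')\,dH(\tau')$. The contribution of $v$ to Proposition 5(a) is therefore

$$I_1=\iint_{\tau'-\Delta<\tau<\tau'}Q(\tau')\,dH(\tau)\,dH(\tau').$$

Now let $\tau<\tau'$ be the two least offers among the offspring of a copy of $v$, both finite. The winner passes through this copy, with $i$ a record, exactly when $Y_k\ge\tau'+\xi_k+\dots+\xi_{i-1}$ for all $k<i$. Apply the Mecke equation to both offers. The contribution of $v$ to the present sum is

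$$I_2=\iint_{\tau<\tau'}Q(\tau')\,\bar\kappa_\tau(\tau'-\tau)\,dH(\tau)\,dH(\tau'),$$

where $\bar\kappa_\tau$ averages $\kappa_i$ over the leaf that realizes an offer of value $\tau$. This function is nonincreasing and at most 86. Its integral over $(0,\infty)$ is at most $2\Delta$, because $\sum_{j\ge i}\delta_ja_j=\sum_{j\ge i}\Delta_j\le2\Delta$ on every path.

It suffices to prove $I_2\le CI_1$. The function $Q$ is a mixture of indicators of left half-lines. By restricting $H$ to such a half-line, we may assume $Q=1$. Put

$$m_l=H([l\Delta,(l+1)\Delta)),\qquad m_l^*=\sup_{k\ge1}\frac{m_l+\dots+m_{l+k-1}}k .$$

Then $I_1\ge\frac12\sum_lm_l^2$. For $\tau$ in the $l$th interval, $H((\tau,\tau+u])\le(u/\Delta+2)m_l^*$. Decomposing $\bar\kappa_\tau$ into its level sets gives

$$\int_{\tau'>\tau}\bar\kappa_\tau(\tau'-\tau)\,dH(\tau')\le(2+2\cdot86)\,m_l^* .$$

By Cauchy–Schwarz and the Hardy–Littlewood maximal inequality $\|m^*\|_2\le C\|m\|_2$, we obtain $I_2\le174\sum_lm_lm_l^*\le CI_1$. Sum over $v$, average over $t$ and $s$, and apply Proposition 5(a). ∎

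**Theorem 4:** Under (R1)–(R5), for every metric $d$ and every $B\ge2$,

$$T_{\rm det}(B)\asymp R+\frac{\Gamma^2}{\ln B}.$$

For each fixed $q$, the same holds for $T_{\rm est}(B,\varepsilon)$ whenever $B\ge C_q(\varepsilon^{-2}+(\ln n)^{1/q})$, with the upper constant multiplied by $q$.

**Proof:** Theorems 2 and 3 give the upper bounds. For the lower bound, consider a light level $j$ on the winner's path with $\hat g_j<a_j$. Assign it to a level $i\le j$ with $g_i=\hat g_j$, which is a record. If $g_i<4^{i-j}\Delta_i/64$, then $\delta_j$ is counted in $h_i(g_i)$. Otherwise,

$$\delta_j=\Delta_j/a_j\le4^{i-j}\Delta_i/g_i\le64 .$$

The middle terms are geometric in $j$. So the levels of this second kind that are assigned to $i$ contribute less than 86 in total, and hence at most $\kappa_i(g_i)$. It follows that

$$\sigma\le\sum_j\delta_j\mathbf 1\{\hat g_j\ge a_j\}+\sum_{j\text{ heavy}}\delta_j+\sum_ih_i(g_i)+\sum_{i\text{ record}}\kappa_i(g_i).$$

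Propositions 6–9 give $\langle\sigma\rangle\le\langle\sigma\rangle/3+C\ln B$. By Proposition 4, $\sqrt\lambda\,\Gamma'\le C\ln B$, that is, $\Gamma'^2\le CT\ln B$. This also holds if the tree is a single leaf. Propositions 2 and 3 now give $R+\Gamma^2/\ln B\le CT$. ∎

## V. THE EFFECT OF TOPOLOGY

Suppose that a centered Gaussian vector on $X\cup\{o\}$ has $G_o=0$ and $E(G_x-G_y)^2=d(x,y)$. The majorizing measure theorem [10, Theorem 2.4.1] states that $E\max_{x\in X}G_x\asymp\Gamma$. Since $E\max G_x\le E\max|G_x|\le2E\max G_x+\sqrt R$, Theorem 4 becomes

$$T_{\rm det}(B)\asymp R+\frac{(E\max_x|G_x|)^2}{\ln B},\tag{6}$$

and this vector can be used directly in Algorithm 1.

**Stars.** Let the delays to the gateway be $D_1\ge\dots\ge D_n$, as in the setting of [1]. The $G_k$ are independent, with variances $D_k$, and
$$E\max_k|G_k|\asymp\max_k\sqrt{D_k\ln(k+1)}.$$
The lower estimate comes from the first $k$ variables, and the upper one from a union bound. Therefore

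$$T_{\rm det}(B)\asymp\max_k\,D_k\Big(1+\frac{\ln k}{\ln B}\Big).$$

The conditioning in Algorithm 1 preserves independence here, so private randomness suffices.

**Multicast trees.** Give each link an independent centered normal variable whose variance is its delay. Let $G_x$ be the sum along the path from $o$ to $x$. Then Eq. 6 applies.

The levels of a tree can cost much more together than separately. Let $X$ be the leaves of a depth-$m$ tree whose $j$th level has branching $2^{4^j}$ and link delay $4^{-j}$. Each level alone is a star with $T_{\rm det}(2)\asymp1$. Greedy descent and a level-by-level union bound give $E\max|G_x|\asymp m$, so the whole tree has $T_{\rm det}(2)\asymp m^2$.

**Sensor fields.** With Euclidean delays in $\mathbb R^k$, the set $X$ is covered by $(3R/u)^k$ balls of radius $u\le R$. The entropy bound [10] says that $\gamma_2$ is at most a constant times the integral of the square root of the log covering number. Thus

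$$\Gamma\le C\sqrt R+C\int_0^{\sqrt R}\sqrt{k\ln(3R/u^2)}\,du\le C\sqrt{kR}.$$

In the plane, $T_{\rm det}(2)\asymp R$ for any number and placement of the nodes. Timers drawn independently from one continuous distribution, as in [1], [4], [5], cannot match this.

**Proposition 10:** Place $n$ nodes evenly on a circle of radius $R$ around the gateway. Suppose that their timers are i.i.d. with a continuous distribution, and that each node sends unless it has heard an RPRT. If the budget $B=2$ is met, the timer window is $\Omega(R\ln n)$.

**Proof:** Cut the circle into 16 equal arcs and keep alternate ones. These are more than $R/3$ apart. Let $u_j$ be a $300^{-j}$-quantile of the timer. For $j\ge1$ with $3\cdot300^j\le n/16$, let $3\cdot300^j$ nodes in each of the eight arcs be affected.

With probability at least $1-8(0.01+e^{-3})>1/2$, the earliest timer of every arc lies in $[u_{j+1},u_j]$. If this interval had length at most $R/3$, all eight arcs would then report, violating the budget. So the window contains $\Omega(\ln n)$ non-overlapping intervals longer than $R/3$. ∎

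## VI. CONCLUSIONS AND FUTURE WORK

For lossless broadcasts with known metric delays and shared randomness, two numbers, $R$ and $\Gamma$, determine the tradeoff between detection time and expected feedback volume up to constants. Gaussian timers attain it, and no interactive protocol improves on them by more than a constant factor. Estimating the number of affected nodes takes the same order of time once $B\ge C(\varepsilon^{-2}+\ln n)$.

Three questions remain. We have not determined the estimation deadline for budgets below the range of Theorem 3. We do not know the optimal deadline for general metrics when the timers must be independent. Finally, our model excludes losses and collisions, which can prevent an RPRT from suppressing its duplicates.

## REFERENCES

[1] R. Cohen and A. Landau, “‘Not All At Once!’ – A generic scheme for estimating the number of affected nodes while avoiding feedback implosion,” *IEEE INFOCOM*, 2009.

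[2] S. Floyd, V. Jacobson, C.-G. Liu, S. McCanne and L. Zhang, “A reliable multicast framework for light-weight sessions and application level framing,” *IEEE/ACM Trans. Netw.* 5(6), 1997.

[3] S. Raman, S. McCanne and S. Shenker, “Asymptotic behavior of global recovery in SRM,” *ACM SIGMETRICS*, 1998.

[4] J. Nonnenmacher and E. Biersack, “Scalable feedback for large groups,” *IEEE/ACM Trans. Netw.* 7(3), 1999.

[5] M. Nekovee, W. H. Chong and S. Olafsson, “An optimized timer-based method for feedback control in multicast communication,” *London Communications Symposium*, 2003.

[6] A. Helmy, S. Gupta and D. Estrin, “The STRESS method for boundary-point performance analysis of end-to-end multicast timer-suppression mechanisms,” arXiv:cs/0208023.

[7] J.-C. Bolot, T. Turletti and I. Wakeman, “Scalable feedback control for multicast video distribution in the Internet,” *ACM SIGCOMM*, 1994.

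[8] T. Friedman and D. Towsley, “Multicast session membership size estimation,” *IEEE INFOCOM*, 1999.

[9] P. Flajolet and G. N. Martin, “Probabilistic counting algorithms for data base applications,” *J. Comput. Syst. Sci.* 31, 1985.

[10] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[11] R. A. Vitale, “The Wills functional and Gaussian processes,” *Ann. Probab.* 24, 1996.

[12] P. McMullen, “Inequalities between intrinsic volumes,” *Monatsh. Math.* 111, 1991.

[13] J. Mourtada, “Universal coding, intrinsic volumes, and metric complexity,” arXiv:2303.07279.

[14] A. B. Dieker and B. Yakir, “On asymptotic constants in the theory of extremes for Gaussian processes,” *Bernoulli* 20, 2014.

[15] J. Abramson and S. N. Evans, “Lipschitz minorants of Brownian motion and Lévy processes,” arXiv:1110.1105.

[16] L. Russo, “On the critical percolation probabilities,” *Z. Wahrsch. Verw. Gebiete* 56, 1981.

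[17] R. Beier and B. Vöcking, “Typical properties of winners and losers in discrete optimization,” *SIAM J. Comput.* 35, 2006.

[18] N. Alon and R. Yuster, “The 123 theorem and its extensions,” *J. Combin. Theory Ser. A* 72, 1995.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
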